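# Oblivious Adversaries Are Weaker in Bandits with Expert Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bandits with expert advice, with $K$ arms, $N$ experts and horizon $T$, an adaptive adversary can force regret $\Omega(\sqrt{TK\ln(N/K)})$ whenever $N\ge2K$ and $T\ge K\ln(N/K)$. Chase, Ito and Mehalel, who proved this bound, conjectured that an oblivious adversary can force it as well. We disprove the conjecture. We propose an algorithm, called *pooled expert screening* (PES), which reaches any fixed average regret against every oblivious adversary after $O(K\ln\ln(N/K))$ rounds, provided that $K$ is sufficiently large in terms of $N/K$. An adaptive adversary still forces linear regret after $K\ln(N/K)$ rounds, so the ratio of the two minimax regrets is unbounded. We also prove an oblivious lower bound of order $\sqrt{TK\ln(2+N/(K\ln K))}$. Hence the conjecture does hold once $N/K$ exceeds $(\ln K)^{1+\eta}$, for any fixed $\eta>0$.

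## I. Introduction

Choosing actions from side information and partial feedback is a basic task in recommendation, advertising and sequential experimentation. Its standard nonstochastic model is the multi-armed bandit with expert advice [1]. In each of $T$ rounds, $N$ experts recommend one of $K$ arms. The learner reads the advice, pulls an arm, and observes only the reward of that arm. Its goal is to collect nearly as much reward as the best expert.

The EXP4 algorithm has regret $O(\sqrt{TK\ln N})$ [1], and Kale [2] improved this to $O(\sqrt{TK\ln(N/K)})$ for $N\ge2K$. Seldin and Lugosi [3] gave a lower bound of order $\sqrt{TK\ln N/\ln K}$. Building on [4], Ito [5] and Cesa-Bianchi et al. [6] matched Kale's bound for restricted learners, which must choose an expert before seeing the current advice. Chase, Ito and Mehalel [7] then removed this restriction.

The adversary in [7] is *adaptive*: it changes the advice in response to the learner's pulls. The earlier lower bounds use *oblivious* adversaries, which fix all advice and rewards in advance. It is conjectured in [7] that the same lower bound holds against an oblivious adversary, and more specifically against the one in [5]. Adaptivity is known to matter in bandit classification with a fixed class [8]. In the present problem, however, the adversary also chooses the advice.

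**Our contributions:** We show that the conjecture is false. Write $n=N/K$. When $K$ is sufficiently large in terms of $n$ and $\epsilon$, the proposed PES has regret at most $\epsilon T$ on every fixed sequence of length

$$T\ge C\epsilon^{-7}K\ln(\epsilon^{-1}\ln n).$$

This improves on [2] by an unbounded factor at horizons where [2] is optimal against adaptive adversaries. The algorithm screens experts with a few observations. It then favors the rare arms on which unusually many survivors coincide, so that one pull tests many of them. The main difficulty is that favoring such arms can bias the tests by a factor exponential in $n$. We control this bias without any assumption on the sequence.

We also show that the adversary of [5] gives the conjectured bound when $n\ge(\ln K)^{1+\eta}$, apart from boundary cases covered by classical constructions. Every family of counterexamples therefore needs very many arms.

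Several ingredients adapt familiar ideas. Spending more samples on fewer survivors comes from elimination algorithms [9]. Our decomposition of the advice resembles the sunflower decomposition [10]. Our predictor is one pass of Kaczmarz's projection method [11], and our baseline uses specialists in the sense of [12].

Section II defines the problem and states the known results that we use. Section III describes PES. Section IV states and proves the theorems, with technical lemmas deferred to the appendices. Section V discusses what remains open.

*Notations:* We write $[N]=\{1,\dots,N\}$ and $x_+=\max\{x,0\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. Distances between probability laws are in total variation.

## II. Preliminaries

At time $t$, expert $i$ gives a probability distribution $\xi_t(i)$ on $[K]$, and the arms have rewards $g_t\in[0,1]^K$. The learner sees all the advice, pulls $A_t$, and observes $g_t(A_t)$. Its regret is

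$$\mathrm{regret}_T=\max_{i\in[N]}\mathbb E\sum_{t=1}^T\big(\langle\xi_t(i),g_t\rangle-g_t(A_t)\big).$$

Let $R^{\rm obl}(K,N,T)$ and $R^{\rm ada}(K,N,T)$ be its minimax values against oblivious and adaptive adversaries. The theorem of [7] states that, for $K\ge2$, $N\ge2K$ and $T\ge K\ln(N/K)$,

$$R^{\rm ada}(K,N,T)\ge c\sqrt{TK\ln(N/K)}\tag{1}$$

with an absolute constant $c>0$. The conjecture is that (1) also holds for $R^{\rm obl}$.

Besides standard concentration inequalities, we use the following facts.

- **(f1)** For the ordinary $k$-armed oblivious bandit, some algorithm has regret at most $2\sqrt{2kT}$ [13]. For $k\ge2$, every algorithm has worst-case regret at least $\min\{\sqrt{kT},T\}/20$ [1].
- **(f2)** Consider independent trials, each of which increments at most one of several counters. Suppose trial $t$ increments some counter with probability $p_t$. Then the counters are jointly within distance $\sum_tp_t^2$ of independent Poisson variables with the same means. This follows by applying Le Cam's coupling [14] to each trial.

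**Example 1.** In the instance of [5], the arms form pairs. Each pair has about $2n$ experts, who choose between its two arms by fair coins. If $K\gg4^n$, many pairs receive unanimous advice in every round, and a pull there tests all their experts together. The adversary of [7] blocks this by freezing the advice of a pair until it is pulled. PES finds comparable opportunities in an arbitrary fixed sequence. ◇

## III. Methods

We first put the problem in a convenient form. Let $N\le nK$, where $n=2^L$ and $L\ge2$. Let $\epsilon=1/B$ for an integer $B\ge10$, and set

$$Q=B^2L,\quad r=B^{10}L^2,\quad\theta=10QB^2r,\quad\delta=\frac1{9B^4\theta},\quad\lambda=\frac1{8LB^7K}.$$

Let $m$ be the least integer with $m\ge B^2$ and $rm^2e^{-2m\epsilon^2}\le\delta$. Put $H=16B^5m$. Then $H\le C_0B^7\ln(BL)$ for an absolute constant $C_0$.

We may assume the following.

- **(a1)** Each expert recommends a single arm, and all rewards are in $\{0,1\}$.
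- **(a2)** There are $2K$ arms, each recommended by at most $n$ experts in any round.
- **(a3)** $HK\le T\le2HK$.

For (a1), the learner rounds the advice and the observed rewards independently at random. This preserves expected rewards. All rounding can be regarded as done in advance, so the resulting adversary is still oblivious.

For (a2), split an arm with $k$ experts into $\lceil k/n\rceil$ copies. This gives at most $2K$ copies, and we pad with copies of arm 1. For (a3), divide any longer horizon into intervals of the stated lengths and restart on each.

### A. The Proposed Track Decomposition

A *cell* is a pair $c=(t,a)$. Its reward is $g(c)=g_t(a)$, and its *members* are the experts recommending $a$ at time $t$. Let $\nu_t(i,i')$ count the rounds before $t$ in which the distinct experts $i,i'$ shared a cell.

Fix $0<\sigma'<\sigma\le1$, to be chosen in Section IV. A cell at time $t$ is *irregular* if two of its members satisfy

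$$\sigma'T\le\nu_t(i,i')<\sigma T.$$

In every other cell, link two members when $\nu_t(i,i')\ge\sigma T$. The connected components are the *cores* of that cell. Define

$$\Gamma=B^2\,2^{\lceil(1+n/\sigma)^n\rceil},\qquad\beta=\frac{B^2}{\Gamma},\qquad\tau=Q\left\lfloor\frac{T}{QB^2\Gamma}\right\rfloor .$$

For each set of experts, list in time order the cells in which it is a core. Cut this list into *tracks* of $B\tau$ cells. Cut each track into $B$ *segments* of $\tau$ cells, and each segment into $Q$ *pieces* of equal length. The last track, segment and piece of a core may be incomplete. A track and its segments *belong to* each expert in their core.

This decomposition is computed online and depends only on the advice. For a complete segment $S$, let $\mu(S)$ be its mean reward.

### B. The Proposed PES

Each round independently receives a random *mode*. The screening and confirmation modes have probability $\epsilon$ each. There are also one baseline mode, one prediction mode, and two audit modes for each $l\in\{0,\dots,L-1\}$. Each of these has probability $\alpha=\epsilon/(2L+2)$. The remaining probability $1-3\epsilon$ goes to exploitation.

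When a track $j$ starts, one of its $B$ segments is chosen uniformly as its *screening segment* $S_j$. Its later segments are *test segments*. Independently, the track is made *active* with probability $\beta$, indicated by $\chi_j\in\{0,1\}$. These choices are independent across tracks. Write $\mu_j=\mu(S_j)$ when $S_j$ is complete.

*i) Baseline step:* This step builds a policy that very few segments outperform. Draw $J=\lceil K^{1/10}\rceil$ independent uniform experts $i_1,\dots,i_J$. Candidate $0$ always plays arm 1, and candidate $k$ follows $i_k$.

In baseline mode, pull the arm of a uniform candidate. Estimate that candidate's reward by $(J+1)/\alpha$ times the observation. All other estimates, including those in other modes, are zero. The estimates extend linearly to mixtures of candidates.

Let $\pi^0$ be candidate $0$. On each segment of $i_k$, the policy $\pi^k$ mixes $\pi^{k-1}$ with candidate $k$, using a fresh two-option exponential-weights algorithm on the estimated rewards. In all other rounds, $\pi^k=\pi^{k-1}$.

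The *baseline* is $\pi^k$ for a uniform $k\in\{0,\dots,J-1\}$ drawn at the start. Let $b_t$ be the reward of this mixture at time $t$. For a complete segment $S$, let $b(S)$ be the mean of $b_t$ over its rounds. Let $\hat b(S)$ be the corresponding estimated mean, clipped to $[0,1]$.

*ii) Prediction step:* In prediction mode, pull a uniform arm. For every complete screening segment, form

$$\tilde\mu_j=\frac{2K}{\alpha\tau}\sum_{c\in S_j}g(c)\,\mathbf 1\{c\text{ is pulled in this mode}\}.\tag{2}$$

Order these segments by completion time, breaking ties in a fixed way. Define a strictly lower triangular matrix $A$ by $A_{jj'}=|S_j\cap S_{j'}|/\tau$ for $j'<j$. Set

$$h_j=\hat b(S_j)+2\epsilon,\qquad z_j=\big(A(I+A)^{-1}\tilde\mu\big)_j\ \text{ clipped to }[0,\min\{h_j,1\}].$$

By triangularity, $z_j$ is available when $S_j$ ends. Its squared error is denoted by $e_j=(\mu_j-z_j)^2$.

*iii) Screening step:* Let

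$$V_c=\prod_{j:\,c\in S_j}\frac{\chi_j}{\beta},$$

where an empty product is one. In screening mode at time $t$, select $c=(t,a)$ with probability $V_c/\max\{4K,\sum_{a'}V_{(t,a')}\}$. If no cell is selected, pull any arm and discard the observation.

When $S_j$ ends, set $w_j=1$ if $j$ is inactive or fewer than $m$ cells of $S_j$ were selected. Otherwise, draw $m$ of their rewards $Y_1,\dots,Y_m$ uniformly without replacement. The track *passes* if their mean is at least $h_j+3\epsilon$. With

$$\psi_j(x)=r\,\Pr\{\mathrm{Bin}(m,x)\ge m(h_j+3\epsilon)\},$$

set

$$w_j=1+r\mathbf 1\{j\text{ passes}\}-\psi_j(z_j)-\psi_j'(z_j)(Y_1-z_j)-\delta(Y_1-z_j)(Y_2-z_j).\tag{3}$$

**Remark 1.** Up to $n$ weights will be multiplied, so even small biases matter. The last three terms of (3) make the bias of an ordinary track nonpositive and proportional to $e_j$. The prediction step keeps the sum of these errors bounded on an average cell. The next step protects tracks whose cells have unusually large errors. ◇

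*iv) Audit step:* During its test segments, a track has a *level* in $\{0,\dots,L\}$, initially zero. Let $U_l(c)$ be the set of tracks that contain $c$ in a test segment and have level at least $l$ there. The cell is *$l$-crowded* if $|U_l(c)|>n2^{-l}$.

In audit modes, pull a uniform arm. The two modes for level $l$ give two versions $\tilde\mu_j^{l,1},\tilde\mu_j^{l,2}$ of (2). Put

$$\tilde e_j^{\,l}=(\tilde\mu_j^{l,1}-z_j)(\tilde\mu_j^{l,2}-z_j).$$

Let $l<L$, and let $P$ be a complete test piece on which its track $j$ has level at least $l$. Define

$$D_l(P)=\frac1{|P|}\sum_{\substack{c\in P\\c\text{ not }l\text{-crowded}}}\ \sum_{j'\in U_l(c)\setminus\{j\}}e_{j'}.\tag{4}$$

Let $\tilde D_l(P)$ be the same expression with $\tilde e_{j'}^{\,l}$ in place of $e_{j'}$. A track at level $l<L$ moves to level $l+1$ after $P$ if $\tilde D_l(P)>2\theta$. This rule applies to active and inactive tracks alike.

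*v) Confirmation step:* For each cell and each $l\in\{0,\dots,L\}$, set

$$W_{c,l}=\begin{cases}\prod_{j\in U_l(c)}(\chi_jw_j/\beta),&c\text{ not }l\text{-crowded},\\[2pt] r\prod_{j\in U_l(c)}(\chi_j/\beta),&c\text{ }l\text{-crowded},\end{cases}\qquad\Lambda_t=\lambda\sum_{a,l}W_{(t,a),l}.\tag{5}$$

Lemma 4 below shows that these weights are nonnegative. In confirmation mode at time $t$, select a current pair $(c,l)$ with probability $\lambda W_{c,l}/\max\{1,\Lambda_t\}$ and pull $c$. Any remaining probability is treated as in step iii).

Let $S$ be a complete test segment of a track $j$ that passed, and let $l(c)$ be the level of $j$ at $c$. Put $u_c=r$ if $c$ is $l(c)$-crowded, and $u_c=w_j$ otherwise. Compute

$$\hat G(S)=\frac{\beta}{\epsilon\tau\lambda}\sum_{c\in S}\frac{g(c)}{u_c}\,\mathbf 1\{(c,l(c))\text{ is selected}\}.\tag{6}$$

If $\hat G(S)\ge\hat b(S)+4\epsilon$, add all experts in the core of $j$ to a list $\mathcal L$, which starts empty.

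*vi) Exploitation step:* Divide time into at most $B$ blocks of length at most $\lceil\epsilon T\rceil$. On the exploitation rounds of each block, run a fresh copy of the algorithm in (f1). Its options are the baseline and the experts listed before that block. No other step uses these observations.

> **Algorithm 1: PES$(\sigma,\sigma')$**
>
> **Initialization:** Draw the baseline candidates and index. Set $\mathcal L=\emptyset$.
>
> **Iteration:** For $t=1,\dots,T$:
> - Read the advice and extend the tracks. Initialize any new track.
> - Draw the mode and pull an arm by its rule. Update the baseline.
> - For each screening segment ending now, compute $z_j$ and $w_j$.
> - For each test piece ending now, update the level of its track.
> - For each test segment of a passing track ending now, update $\mathcal L$ using (6).

## IV. Regret Analysis

Our first result is the upper bound.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every $n\ge3$ and $\epsilon\in(0,1/2]$, there is $K_0(n,\epsilon)$ such that*

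$$R^{\rm obl}(K,N,T)\le\epsilon T$$

*whenever $K\ge K_0(n,\epsilon)$, $N\le nK$ and $T\ge C\epsilon^{-7}K\ln(\epsilon^{-1}\ln n)$.*

**Theorem 2.** *Fix $\gamma\in[1,7/5)$, and let $N=nK$ and $T=\lceil K(\ln n)^\gamma\rceil$. Then*

$$\lim_{n\to\infty}\ \limsup_{K\to\infty}\ \frac{R^{\rm obl}(K,N,T)}{\sqrt{TK\ln(N/K)}}=0.$$

*In particular, (1) fails for oblivious adversaries, and $R^{\rm ada}/R^{\rm obl}$ is unbounded.*

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $K\ge2$, $N\ge2K$ and $T\ge K\ln(N/K)$,*

$$R^{\rm obl}(K,N,T)\ge c\sqrt{TK\ln\Big(2+\frac{N}{K\ln K}\Big)}.$$

**Remark 2.** If $N/K\ge(\ln K)^{1+\eta}$, the logarithm in Theorem 3 is at least $\frac{\eta}{1+\eta}\ln(N/K)$. Thus the conjectured rate holds in that range, with a constant depending on $\eta$. ◇

### A. Proof of Theorem 1

Fix $n$, $B$ and $\sigma$. In this subsection and Appendices A–E, constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on these three parameters. The notation $o(\cdot)$ refers to the limit $\max\{\sigma',1/K\}\to0$. It is uniform over sequences satisfying (a1)–(a3) and over all tracks, segments and rounds. In particular,

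$$T,\tau=\Theta(K),\qquad\Gamma B\tau\le\epsilon T,\qquad\tau/\beta=(1-o(1))\,T/B^4.\tag{7}$$

**Lemma 1.** *Each cell lies in at most $n$ tracks. Each expert belongs to at most $\Gamma$ cores and, for large $K$, at most $2B\Gamma$ tracks. Two distinct tracks share at most $\sigma'T+1=o(K)$ cells.*

*Proof:* The first claim follows from (a2). Join two experts if they share at least $\sigma T$ cells during the game. This graph has degree at most $n/\sigma$. A core containing $i$ is a subset of the ball of radius $n$ around $i$, which has at most $(1+n/\sigma)^n$ vertices. This bounds the number of cores. The number of tracks of $i$ is then at most $T/(B\tau)+\Gamma\le2B\Gamma$.

Distinct tracks sharing a cell have disjoint cores. Choose an expert from each. At every shared cell, these experts are unlinked and the cell is not irregular, so their count is below $\sigma'T$. Each shared cell increases that count. ∎

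Consequently, there are $O(K)$ tracks, segments and pieces in total. Call a complete segment *exceptional* if $\mu(S)>b(S)+\epsilon$.

**Lemma 2.** *With probability $1-o(1)$ over the modes and the baseline step, the following hold.*

1. *For every complete segment $S$ and every mode of probability $q$, the cells of $S$ in that mode number $(q+o(1))\tau$ and have total reward $(q\mu(S)+o(1))\tau$.*
2. *Every complete segment satisfies $|\hat b(S)-b(S)|\le\epsilon$.*
3. *There are $o(K)$ exceptional segments.*

*Proof:* See Appendix A. ∎

Through Lemma 8, we condition on an outcome of the modes and the baseline step with these properties. Let $\mathcal F$ be generated by the screening indices and the prediction and audit steps. All levels, sets $U_l(c)$ and errors $e_j$ are $\mathcal F$-measurable. The activations are independent of $\mathcal F$.

**Lemma 3.** *For small $\sigma'$ and large $K$, we have $\mathbb E[\tau\sum_je_j]\le5KT$.*

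*Proof:* See Appendix B. ∎

**Lemma 4.** *We always have $0\le w_j\le r+2$, and $w_j\ge r$ if $j$ passes. Given $\mathcal F$, each track with a complete screening segment has a reference law for $(\chi_j,w_j,\mathbf 1\{j\text{ passes}\})$ with the following properties.*

1. *The joint law for any set of at most $2n$ such tracks is within $o(1)$ of the product of their reference laws.*
2. *Under its reference law, $j$ is active with probability $\beta$. The mean $\bar w_j$ of $w_j$ given activity satisfies $\bar w_j\ge1-3B^2\delta e_j$. If $S_j$ is not exceptional, then $\bar w_j\le1$.*
3. *If $\mu_j\ge b(S_j)+10\epsilon$, the reference probability of passing, given activity, is at least $1-2\epsilon^2$.*

*Proof:* See Appendix C. ∎

**Lemma 5.** *For every piece $P$ and $l<L$, the probability that $D_l(P)$ is defined and $|\tilde D_l(P)-D_l(P)|>\theta$ is $o(1)$. For every $l\le L$, the expected number of $l$-crowded cells is at most $(1+o(1))KT/r$.*

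*Proof:* See Appendix D. ∎

Let $S$ be a complete test segment of any track $j$. For $c\in S$, let $W_c^{-j}$ be the product in (5) at level $l(c)$, omitting the factor of $j$ and, in the crowded case, the prefactor $r$. Define

$$G(S)=\frac1{\epsilon\tau}\sum_{\substack{c=(t,a)\in S\\t\text{ in confirmation mode}}}\frac{g(c)\,W_c^{-j}}{\max\{1,\Lambda_t\}}.\tag{8}$$

If $j$ passes, this is the mean of $\hat G(S)$ given the activations and steps i)–iv).

Define $\bar W_{c,l}$, $\bar W_c^{-j}$ and $\bar\Lambda_t$ by replacing each $\chi_{j'}/\beta$ by $1$ and each $w_{j'}$ by $\bar w_{j'}$. Substituting these into (8) defines $\bar G(S)$. All barred quantities are $\mathcal F$-measurable.

**Lemma 6.** *For small $\sigma'$ and large $K$, the following hold.*

1. *$\mathbb E\sum_t\bar\Lambda_t\le T/B^7$.*
2. *$\sum_S(\bar G(S)-\mu(S))_+=o(K)$, where the sum is over complete test segments.*
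3. *$\mathbb E\big[\,|G(S)-\bar G(S)|\ \big|\ \mathcal F\big]=o(1)$ for each such segment.*
4. *Condition on the activations and steps i)–iv), and suppose the track of $S$ passed. If $G(S)\le\hat b(S)+3\epsilon$, the test (6) lists its core with probability at most $\epsilon^4/n$. If $G(S)\ge\hat b(S)+5\epsilon$, it does so with probability at least $1-\epsilon^4/n$.*

*Proof:* See Appendix E. ∎

The next two lemmas show that the list is short and that it catches any expert who substantially outperforms the baseline.

**Lemma 7.** *The final list satisfies $\mathbb E|\mathcal L|\le2K+o(K)$.*

*Proof:* A nonexceptional segment has $\mu(S)\le\hat b(S)+2\epsilon$. By Lemma 2(3) and Lemma 6(2)–(3), the expected number of test segments with $G(S)>\hat b(S)+3\epsilon$ is therefore $o(K)$. Each lists at most $n$ experts.

For the other segments, apply Lemma 6(4). An expert has at most $2B^2\Gamma$ segments, and each track is active with probability $\beta$. Their expected contribution is at most

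$$N\cdot2B^2\Gamma\cdot\beta\epsilon^4/n\le2K.\qquad∎$$

Fix an expert $i^\star$. Let $g_t^\star$ be its reward, and let $I^\star$ be the number of its irregular cells.

**Lemma 8.** *Let $t_0$ be the round in which $i^\star$ is first listed, or $T$ if it is never listed. With probability at least $1-5\epsilon-o(1)$,*

$$\sum_{t\le t_0}(g_t^\star-b_t)\le13\epsilon T+I^\star.\tag{9}$$

*Proof:* Call a complete segment *promising* if $\mu(S)\ge b(S)+10\epsilon$. Call a complete track promising if it has at least two promising segments. Let $t^\star$ be the completion time of the $\Gamma$-th promising track of $i^\star$, or $T$ if there are fewer.

Consider any prefix ending by $t^\star$. The tracks of $i^\star$ occupy disjoint sets of rounds. Those incomplete at the end of the prefix contribute at most $\Gamma B\tau\le\epsilon T$ to the sum in (9). So do the complete promising tracks. Every other complete track contributes at most $\tau+10\epsilon B\tau=11\epsilon B\tau$. Hence (9) holds whenever $t_0\le t^\star$.

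We may therefore assume that there are $\Gamma$ promising tracks, and consider only the first $\Gamma$. Such a track is *hit* if it is active and its screening segment is its first promising segment. Hits are independent and have probability $\beta/B=B/\Gamma$. Their expected number is $B$. We exclude four events.

- No track is hit. This has probability at most $e^{-B}\le\epsilon$.
- Some hit track does not pass. By Lemma 4, this has probability at most $2B\epsilon^2+o(1)=2\epsilon+o(1)$.
- Some active track among them has a segment whose rounds satisfy $\sum_t\bar\Lambda_t>\epsilon^2\tau$. These segments are disjoint in time, and activation is independent of $\mathcal F$. By Lemma 6(1) and (7), the probability is at most $\beta B^2T/(B^7\tau)=\epsilon+o(1)$.
- One of their pieces has $|\tilde D_l-D_l|>\theta$ for some $l$, or one of their test segments has $|G-\bar G|>\epsilon/2$. Only $O(1)$ pieces and segments are involved, so this has probability $o(1)$.

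Outside these events, take the first hit track $j$ and its second promising segment $S$. For $c\in S$, let $s_c$ be the inner sum in (4) at level $l(c)$, or zero if $c$ is $l(c)$-crowded. Lemma 4 gives $\bar W_c^{-j}\ge1-3B^2\delta s_c$. Therefore

$$\frac{g(c)\,\bar W_c^{-j}}{\max\{1,\bar\Lambda_t\}}\ge g(c)-\min\{1,3B^2\delta s_c\}-\bar\Lambda_t .$$

At most $L$ pieces of $S$ cause a change of level. On each other piece below level $L$, we have $\tilde D_l\le2\theta$, so the mean of $s_c$ is at most $3\theta$. At level $L$, we have $s_c=0$. Using Lemma 2(1), we obtain

$$\bar G(S)\ge\mu(S)-o(1)-\frac1\epsilon\Big(\frac LQ+9B^2\delta\theta+\epsilon^2\Big)=\mu(S)-3\epsilon-o(1).$$

It follows that $G(S)\ge\mu(S)-4\epsilon\ge\hat b(S)+5\epsilon$. By Lemma 6(4), $i^\star$ is listed by time $t^\star$, except with further probability at most $\epsilon$. ∎

We now combine the lemmas. The list and the baseline do not depend on exploitation feedback, so (f1) applies conditionally in each block. By Lemma 7 and concavity, the total expected regret of these bandit algorithms is at most $2\sqrt{8KBT}\le\epsilon T$.

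Compare them with the policy that follows the baseline through the block containing $t_0$ and follows $i^\star$ afterwards. By Lemma 8, the expected shortfall of this policy relative to $i^\star$ is at most

$$13\epsilon T+I^\star+\lceil\epsilon T\rceil+(5\epsilon+o(1))T.$$

The other modes cost at most $3\epsilon T$ in expectation, and failure of Lemma 2 costs $o(T)$. Thus, for every $\sigma$, there is $\sigma'=f(\sigma)\in(0,\sigma)$ such that, for all sufficiently large $K$, all sequences and all $i^\star$,

$$\mathbb E\sum_t\big(g_t^\star-g_t(A_t)\big)\le24\epsilon T+I^\star.\tag{10}$$

It remains to choose the scales. Let $\sigma_0=1$ and $\sigma_s=f(\sigma_{s-1})$. Draw $s$ uniformly from $[Bn^2]$ and run PES$(\sigma_{s-1},\sigma_s)$. There are finitely many choices, so one threshold $K_0$ makes (10) valid for all of them.

A cell has fewer than $n^2$ pairs of members, and each pair makes it irregular for at most one $s$. Hence $\mathbb EI^\star\le\epsilon T$, and the regret is at most $25T/B$. For the accuracy $\epsilon$ in the statement of Theorem 1, take $B=\lceil25/\epsilon\rceil$ and round $n$ up to a power of two. The bound on $H$ gives the stated horizon. ∎

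### B. Proofs of Theorem 2 and Theorem 3

For Theorem 2, choose $\zeta$ with $(\gamma-1)/2<\zeta<\gamma/7$, and put $\epsilon=(\ln n)^{-\zeta}$. For large $n$, the horizon satisfies the condition of Theorem 1. For $K\ge K_0(n,\epsilon)$, the ratio in Theorem 2 is then at most

$$\epsilon\sqrt{\frac{T}{K\ln n}}\le2(\ln n)^{(\gamma-1)/2-\zeta},$$

which tends to zero. ∎

For Theorem 3, we use the paired-arm instance of [5], as described in [7]. The proof extends the second-moment calculation used there to a learner that selects rounds after seeing fresh advice. Symbols introduced from here on are local to this proof.

Let $k=\lfloor K/2\rfloor$ and $d=\lfloor N/k\rfloor$. First suppose that $k\ge18$ and $d\ge144\ln k$. Set

$$s=\lceil8T/k\rceil,\qquad\Delta^2=\frac{\ln(d/\ln k)}{4s}.$$

The hypotheses give $s\le9T/k\le T/2$ and $\Delta\le1$.

Form $k$ pairs of arms, with the arms of each pair labeled $\pm1$. Give each pair $d$ experts, whose recommendations are independent fair signs. One arm of each pair has reward one and the other has reward zero. A leftover arm has reward zero, and leftover experts recommend a fixed arm.

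Under $P_0$, all winning signs are independent and fair. Fix a learner, and choose a pair that it pulls at most $T/k$ times in expectation under $P_0$. Let $x_{t,v}$ be the advice of expert $v$ of this pair, and let $y_t$ be its winning sign. Under $P_v$, let $y_t=x_{t,v}$ with probability $(1+\Delta)/2$, leaving everything else unchanged. These adversaries are oblivious.

Include the learner's random seed in its history. Stop the history at the $s$-th pull of the pair or at time $T$, whichever comes first.

**Lemma 9.** *The laws of the stopped history under $P_0$ and $d^{-1}\sum_vP_v$ are within distance $1/4$.*

*Proof:* See Appendix F. ∎

Under $P_0$, the pair is pulled at least $s$ times with probability at most $1/8$. Under the mixture, it is therefore pulled fewer than $T/2$ times with probability at least $5/8$. Under $P_v$, a pull outside the pair has conditional expected regret at least $\Delta/2$ against expert $v$. A pull inside it has nonnegative conditional expected regret. Thus

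$$R^{\rm obl}\ge\frac5{32}\Delta T\ge\frac5{192}\sqrt{Tk\ln(d/\ln k)}.$$

Since $d/\ln k\ge\max\{144,N/(K\ln K)\}$, this is the required bound.

Two boundary cases remain. If $k\ge18$ and $d<144\ln k$, the logarithm in Theorem 3 is bounded, and (f1) suffices.

If $K\le35$, use one pair of arms with fair winning signs. Divide time into $q=\min\{T,\lfloor\log_2N\rfloor\}$ nearly equal intervals, and include all $2^q$ experts that are constant on each interval. Khintchine's inequality gives regret $\Omega(\sqrt{qT})$. The hypotheses imply $q=\Omega(\ln N)$, which completes the proof. ∎

## V. Concluding Remarks

We showed that oblivious and adaptive adversaries have different minimax regrets, by an unbounded factor, in bandits with expert advice. This disproves the conjecture of [7]. We also proved the conjectured rate when $N/K\ge(\ln K)^{1+\eta}$.

The threshold $K_0$ produced by our proof is extremely large, so PES is not a practical algorithm. Our separation covers the horizons $K(\ln(N/K))^\gamma$ with $1\le\gamma<7/5$. We have not determined whether it persists at much longer horizons. The exact oblivious rate for $N/K$ below $\ln K$ remains open, as does the need for the factor $\ln\ln(N/K)$.

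## Appendix A: Proof of Lemma 2

Segments are fixed by the advice. Part 1 follows from Hoeffding's inequality and a union bound, with error $K^{-1/4}$.

The mixture used by $\pi^k$ at time $t$ is determined before the mode of that round is drawn. On a fixed segment, its estimated reward minus its true reward is therefore a martingale with increments $O(J)$. The same holds for each candidate. Azuma's inequality bounds the failure probability in part 2 by $O(K)\exp(-\Omega(K/J^2))=o(1)$.

On each segment of $i_k$, exponential weights has regret $O(J\sqrt T)$ on the estimated rewards. The martingale errors also have expected absolute value $O(J\sqrt T)$. Let $R_k$ be the total reward of $\pi^k$, and let $b^k(S)$ be its mean on the rounds of $S$. Since an expert has $O(1)$ segments,

$$\mathbb E[R_k-R_{k-1}]\ge\mathbb E\sum_{S\text{ of }i_k}\tau\big(\mu(S)-b^{k-1}(S)\big)_+-O(J\sqrt T),$$

where the sum is over complete segments.

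The expert $i_k$ is uniform and independent of $\pi^{k-1}$. Averaging over $k$ and using $0\le R_k\le T$ gives

$$\frac1N\,\mathbb E\sum_i\sum_{S\text{ of }i}\tau\big(\mu(S)-b(S)\big)_+\le\frac TJ+O(J\sqrt T)=o(T).$$

Each exceptional segment contributes at least $\epsilon\tau$ to the double sum. Their expected number is thus $o(K)$, and Markov's inequality gives part 3. ∎

## Appendix B: Proof of Lemma 3

Condition on the screening indices, and put $F=A(I+A)^{-1}=I-(I+A)^{-1}$. Then

$$\mu-F\tilde\mu=x+F(\mu-\tilde\mu),\qquad x=(I+A)^{-1}\mu.\tag{11}$$

Define functions on cells by $g^{(0)}=g$ and $g^{(j)}=g^{(j-1)}-x_j\mathbf 1_{S_j}$. The identity $x_j=\mu_j-\sum_{j'<j}A_{jj'}x_{j'}$ says that $x_j$ is the mean of $g^{(j-1)}$ on $S_j$. Hence $\|g^{(j)}\|^2=\|g^{(j-1)}\|^2-\tau x_j^2$, and

$$\tau\|x\|^2\le\|g\|^2\le2KT.\tag{12}$$

The matrix $I+A+A^{\mathsf T}$ is the Gram matrix of the vectors $\mathbf 1_{S_j}/\sqrt\tau$. Thus $y^{\mathsf T}(I+A)y\ge\|y\|^2/2$ for every $y$. It follows that $\|(I+A)^{-1}\|\le2$ and $\|F\|\le3$.

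By Lemma 1, $A$ has $O(K)$ rows, row sums at most $n$, and entries $o(1)$. Therefore $\|F\|_F^2\le4\|A\|_F^2=o(K)$.

Lemma 2(1) gives $\|\mathbb E\tilde\mu-\mu\|^2=o(K)$. The pulls in different rounds are independent, so

$$\operatorname{Var}(y^{\mathsf T}\tilde\mu)\le\frac{2K}{\alpha^2\tau^2}\sum_c\Big(\sum_{j:\,c\in S_j}y_j\Big)^2\le\frac{2Kn}{\alpha^2\tau}\|y\|^2=O(\|y\|^2).$$

Consequently,

$$\mathbb E\|F(\mu-\tilde\mu)\|^2\le9\cdot o(K)+O(\|F\|_F^2)=o(K).$$

With (11) and (12), this gives $\tau\,\mathbb E\|\mu-F\tilde\mu\|^2\le4KT+o(KT)$.

If $S_j$ is not exceptional, then $\mu_j\le h_j$, so clipping cannot increase the error. The exceptional segments contribute at most $\tau\cdot o(K)$. ∎

## Appendix C: Proof of Lemma 4

*Bounds on the weight.* We omit the index $j$. For $k\in\{0,1,2\}$, the derivative $\psi^{(k)}(x)$ equals $r\,m!/(m-k)!$ times the mean, under $\mathrm{Bin}(m-k,x)$, of the $k$-th forward difference of the passing indicator. This difference has absolute value at most one and vanishes below $m(h+3\epsilon)-2$. Since $m\epsilon\ge2$, Hoeffding's inequality gives

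$$|\psi^{(k)}(x)|\le rm^2e^{-2m\epsilon^2}\le\delta\qquad\text{for }0\le x\le\min\{1,h+\epsilon\}.$$

Each of the last three terms in (3) therefore has absolute value at most $\delta$. This proves the deterministic bounds on $w$.

If the $Y_i$ are independent Bernoulli variables with mean $x$, then

$$\mathbb Ew=1+\psi(x)-\psi(z)-\psi'(z)(x-z)-\delta(x-z)^2.$$

For $x\le h+\epsilon$, Taylor's theorem places this between $1-\frac32\delta(x-z)^2$ and $1$. For $x>h+\epsilon$, we have $x-z>\epsilon$, so

$$\mathbb Ew\ge1-3\delta\ge1-3B^2\delta(x-z)^2.$$

*The reference law.* Make $j$ active with probability $\beta$. If it is active, give it a Poisson number of independent $\mathrm{Bernoulli}(\mu_j)$ observations, with mean number

$$\kappa=\frac{\epsilon\tau}{4K\beta}\ge3m.$$

The inequality follows from (7) and (a3). Compute $w_j$ as in step iii). The preceding bounds prove part 2, since $w_j=1$ when observations are too few.

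By Chebyshev's inequality, there are fewer than $m$ observations with probability at most $1/m\le\epsilon^2$. Under the hypothesis of part 3, the passing threshold is at most $\mu_j-4\epsilon$. Hoeffding's inequality bounds the remaining failure probability by $\epsilon^2$. This proves part 3.

*Approximate independence.* In a fixed round, the $2K$ variables $V_c$ involve disjoint sets of tracks. They are independent, have mean one, and are at most $\beta^{-n}$. By Hoeffding's inequality, their sum is at most $4K$ in every round with probability $1-o(1)$.

Fix at most $2n$ tracks and condition on their activations. Each activation pattern has probability bounded away from zero, so the preceding conclusion remains valid. The cells shared by two of these tracks number $o(K)$, and each is selected with probability $O(1/K)$. We may discard them at a cost of $o(1)$ in distance.

Consider an active track $j$ in the family. On its remaining screening cells, $V_c$ has mean $1/\beta$. Two such variables are independent unless their cells share another track. By Lemma 1, this happens for only $o(K^2)$ pairs. Chebyshev's inequality and Lemma 2(1) now show that the sums of $V_c/(4K)$ over its screening-mode cells of reward one and reward zero are, in probability,

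$$\kappa\mu_j+o(1)\qquad\text{and}\qquad\kappa(1-\mu_j)+o(1).$$

Given all activations, the screening rounds are independent. Each increments at most one of these counters for the family, with probability $O(1/K)$. By (f2), the counters are within $O(T/K^2)=o(1)$ of independent Poisson variables. Changing their means by $o(1)$ changes the law by $o(1)$.

These are the counts of ones and zeros under the reference laws. The counts determine the law of the sample $Y_1,\dots,Y_m$, which proves part 1. ∎

## Appendix D: Proof of Lemma 5

By induction on $l$, the sets $U_l(c)$ use only audits of levels below $l$. Condition on those audits, the screening indices and the prediction step. The two audits at level $l$ remain independent.

For either audit, (2) has mean $\mu_j+o(1)$ and variance $O(1)$. For $j\ne j'$,

$$|\operatorname{Cov}(\tilde\mu_j,\tilde\mu_{j'})|\le\Big(\frac{2K}{\alpha\tau}\Big)^2\Big(\frac{\sigma'T+1}{2K}+\frac{\tau}{4K^2}\Big)=o(1).$$

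By independence of the two audits, $\tilde e_j^{\,l}$ has mean $e_j+o(1)$, variance $O(1)$, and covariance $o(1)$ with every other $\tilde e_{j'}^{\,l}$.

In (4), each $e_{j'}$ has a nonnegative coefficient $o(1)$, and the coefficients sum to at most $n$. Hence $\mathbb E(\tilde D_l(P)-D_l(P))^2=o(1)$. This proves the first claim.

No cell is $0$-crowded. For $l<L$, each track has at most $B\tau$ cells, so

$$\frac\tau Q\sum_PD_l(P)\le n2^{-l}B\tau\sum_je_j .$$

A track reaches level $l+1$ only if one of its pieces has $D_l(P)>\theta$ or an audit error exceeding $\theta$. The expected number of such tracks is therefore at most

$$\frac{Qn2^{-l}B}{\theta}\,\mathbb E\sum_je_j+o(K).$$

Each has at most $B\tau$ cells, and an $(l+1)$-crowded cell lies in more than $n2^{-l-1}$ of them. By Lemma 3, the expected number of these cells is at most

$$\frac{2QB^2}{\theta}\cdot5KT+o(KT)=(1+o(1))\frac{KT}{r}.\qquad∎$$

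## Appendix E: Proof of Lemma 6

Call a cell *tainted* if it lies in a track whose screening segment is exceptional. There are $o(KT)$ tainted cells. All products in (5), barred or not, are $O(1)$.

On an untainted cell, Lemma 4 gives $\bar W_c^{-j}\le1$. It also gives $\bar W_{c,l}\le1$, unless the cell is $l$-crowded, in which case $\bar W_{c,l}=r$.

For part 1, Lemma 5 yields

$$\mathbb E\sum_t\bar\Lambda_t\le\lambda\big(2(L+1)+L+o(1)\big)KT\le T/B^7.$$

For part 2, Lemma 2(1) gives

$$\bar G(S)\le\mu(S)+o(1)+O(1/\tau)\cdot|\{\text{tainted cells of }S\}|.$$

Sum over the $O(K)$ test segments, noting that each cell lies in at most $n$ of them.

For part 3, condition on $\mathcal F$. By Lemma 4(1), each product has mean within $o(1)$ of its barred version. Two products involving disjoint sets of tracks have covariance $o(1)$.

Distinct arms in one round involve disjoint sets of tracks. Since $\lambda=O(1/K)$, we get $\mathbb E|\Lambda_t-\bar\Lambda_t|=o(1)$. The function $x\mapsto1/\max\{1,x\}$ is Lipschitz. We may therefore replace $\Lambda_t$ by $\bar\Lambda_t$ in (8), with expected error $o(1)$.

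By Lemma 1, only $o(\tau^2)$ pairs of cells of $S$ share a track other than $j$. The resulting expression thus has variance $o(1)$ and mean $\bar G(S)+o(1)$. This proves part 3.

For part 4, the weights do not depend on confirmation outcomes. Under the stated conditioning, (6) is a sum of independent nonnegative variables with total mean $G(S)$. Since $u_c\ge r$, each is at most

$$\omega=\frac{\beta}{\epsilon\tau\lambda r}\le\frac1{B^5L}.$$

Here we used (7) and $T\ge16B^7K$.

If the total mean is at most $2$, the variance is at most $2\omega$. Bernstein's inequality then bounds either deviation of size $\epsilon$ by

$$\exp\big(-\epsilon^2/(5\omega)\big)\le\exp(-B^3L/5)\le\epsilon^4/n.$$

This proves the first assertion of part 4. For the second, scale the variables down so that their total mean is $\hat b(S)+5\epsilon\le2$, and apply the same bound. ∎

## Appendix F: Proof of Lemma 9

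Let $I_t$ indicate that round $t$ is one of the first $s$ pulls of the chosen pair. The likelihood ratios of the stopped history under $P_v$ and under the mixture are

$$Z_{t,v}=\prod_{t'\le t}(1+\Delta I_{t'}x_{t',v}y_{t'}),\qquad Z_t=\frac1d\sum_vZ_{t,v}.$$

All expectations below are under $P_0$. Put

$$\Phi_t=\frac1{d^2}\sum_vZ_{t,v}^2,\qquad X_t=\frac1d\sum_vZ_{t-1,v}\,x_{t,v}.$$

The sign $y_t$ is fair given the past, the current advice and the learner's choice. Hence

$$\mathbb EZ_T^2-1=\Delta^2\sum_t\mathbb E[I_tX_t^2].\tag{13}$$

For the same reason, $\Phi_t$ is a submartingale, and $\Phi_t(1+\Delta^2)^{-\sum_{t'\le t}I_{t'}}$ is a martingale starting at $1/d$. Since $\sum_tI_t\le s$,

$$\mathbb E\Phi_{t-1}\le\mathbb E\Phi_T\le\frac{e^{\Delta^2s}}d,\qquad\mathbb E\sum_tI_t\Phi_{t-1}\le s\,\mathbb E\Phi_T.\tag{14}$$

Given the past, Hoeffding's inequality for the fresh advice gives $\Pr\{X_t^2>x\Phi_{t-1}\}\le2e^{-x/2}$. Integrating from $x=2\ln k$ yields

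$$\mathbb E[I_tX_t^2]\le2\ln k\;\mathbb E[I_t\Phi_{t-1}]+\frac4k\,\mathbb E\Phi_{t-1}.$$

Substituting this and (14) into (13), we obtain

$$\mathbb EZ_T^2-1\le\Delta^2\Big(2s\ln k+\frac{4T}k\Big)\frac{e^{\Delta^2s}}d\le\frac{3\ln k}{d}\,e^{2\Delta^2s}=3\sqrt{\frac{\ln k}{d}}\le\frac14 .$$

The distance between the two laws is $\frac12\mathbb E|Z_T-1|$, which is at most $1/4$ by the Cauchy–Schwarz inequality. ∎
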